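# Multiscale Density Estimation Without a Lower Bound on the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Willett and Nowak bounded the squared Hellinger risk of a penalized likelihood estimator on recursive dyadic partitions by $C(\log^2 n/n)^{2\alpha/(2\alpha+1)}$, for univariate densities in a critical Besov space that are bounded above and away from zero. This paper removes both boundedness assumptions and determines how the minimax risk depends on the sets where the density is small. The setting is $B^\alpha_{p,p}([0,1]^d)$, with $\alpha/d+1/2\le 1/p<\alpha/d+1$ in any dimension, or $0<1/p<\alpha+1$ in dimension one. A single estimator, of polynomial order greater than $\alpha$, has risk bounded by an explicit functional of the volumes of the sublevel sets of the density. For every prescribed bound on these volumes at levels below $1/2$, the estimator is minimax up to a constant, logarithmic factors included. The matching lower bound requires the Besov radius to exceed a fixed constant and, when $\alpha>d/p$, a regularity condition on the prescribed bound. A bivariate example shows that the formula can fail outside the stated range.

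**Keywords:** nonparametric estimation, Hellinger distance, Besov spaces, vanishing densities

## I. DENSITY ESTIMATION

Hellinger loss weighs an error most heavily where the density is small. Risk bounds for smooth densities usually avoid this difficulty by assuming $0<C_\ell\le f\le C_u$. The main theorem of Willett and Nowak [1] is of this kind. It gives the rate $(\log^2 n/n)^{2\alpha/(2\alpha+1)}$ on $B^\alpha_{p,p}([0,1])$ at the critical index $1/p=\alpha+1/2$, and its authors leave multivariate Besov spaces open. This paper finds what replaces the constant $C_\ell$, and treats the critical space in every dimension.

### A. Relation to Wavelet and Hellinger Density Estimators

Under two-sided bounds, Hellinger and $L_2$ losses are equivalent, so the theory of thresholding and bandwidth selection applies [2–4]. Thresholding arguments already replace $\log^2 n$ by $\log n$ in that setting, and we do not claim this as new. Akakpo [5] obtained $L_2$ rates without logarithms, away from the critical index, using dyadic piecewise polynomials.

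Birgé [6] showed that Hellinger rates change when there is no lower bound. Much later work assumes smoothness of $\sqrt f$ instead [7], and Sart [8] describes the univariate rates under that assumption. It is a different assumption, since smoothness of $f$ does not pass to $\sqrt f$ near a zero.

For $f$ itself, Patschkowski and Rohde [9] give pointwise rates depending on $f(x)$, up to logarithms, for Hölder exponents at most two. Integrals of negative powers of $f$ appear in the Le Cam distances of Ray and Schmidt-Hieber [10]. Compton and Li [11] give fast univariate piecewise polynomial estimators whose Hellinger guarantees lose logarithmic factors. To our knowledge, the minimax risk of a Besov ball under a general constraint on sublevel sets has not been determined before.

### B. Improved Risk Bounds

For the space in [1], the new bound states that every density of Besov seminorm at most $R$, with $R\ge1$, satisfies

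$$
\mathbb E H^2(f,\hat f)\le C\inf_{t>0}\left\{t\int_0^1 e^{-(f/t)^{1/(2\alpha)}}+\Big(\frac{R^2}{t}\Big)^{\frac1{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}}\right\}.
$$

A constant lower bound gives $(\log n/n)^{2\alpha/(2\alpha+1)}$. No lower bound gives $n^{-\alpha/(\alpha+1)}$. The condition $|\{f\le u\}|\le(2u)^a$ gives the exponent $2\alpha/(2\alpha+1+\frac1{1+a})$, with no logarithm. All are minimax once $R$ exceeds a fixed constant, and one estimator attains them.

The proof uses the Kraft inequality argument of Barron and Cover [12], as in [1], and adaptive subdivision in the manner of Birman and Solomjak [13]. The main new step is an approximation theorem that accounts for the cells spent near zeros of the local polynomials. Sections II and III define the problem and the estimator. Section IV states the risk bounds, Section V treats computation, and Section VI gives examples. The main proofs are in the Appendix.

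## II. PROBLEM FORMULATION

Let $Y_1,\dots,Y_n$ be independent with density $f$ on $[0,1]^d$, and let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $\Pi$ be the polynomials of total degree less than a fixed integer $r$. For $0<\alpha<r$ and $0<p<\infty$, put

$$
|f|_{\alpha,p}^p=\sum_{j\ge0}2^{j\alpha p}\,\omega_r(f,2^{-j})_p^p,
$$

where $\omega_r$ is the $L_p$ modulus of smoothness of order $r$. Write

$$
s=\alpha/d,\qquad \sigma=s+1-1/p,\qquad\text{so that}\quad 1-sp=(1-\sigma)p .
$$

The space in [1] has $d=1$ and $\sigma=1/2$. We treat two cases, each with its own weight function.

- **Case 1:** $0<\sigma\le1/2$ and $d\ge1$. Here $\Phi(x)=\exp(-x^\beta)$, with $\beta=\sigma/s$.
- **Case 2:** $\sigma>1/2$ and $d=1$. Here $\Phi(x)=(1+x)^{-\gamma}$, with $\gamma=1/(2\sigma-1)$.

A *profile* is the distribution function $V$ of a probability measure on $[0,1/2]$. Let $\mathcal F(R,V)$ be the class of densities satisfying

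$$
|f|_{\alpha,p}\le R,\qquad |\{f\le u\}|\le V(u)\quad\text{for all }u\ge0 .
$$

A point mass at $C_\ell$ expresses $f\ge C_\ell$. A point mass at zero imposes nothing.

Constants, including those implicit in $\asymp$, depend only on $d,r,\alpha,p$ and the penalty constant below, unless stated otherwise.

## III. MULTISCALE DENSITY ESTIMATION

A recursive dyadic partition (RDP) $\mathcal P$ is obtained from $[0,1]^d$ by finitely many splits of a cube into its $2^d$ children. Let $\pi$ agree with an element of $\Pi$ on each $Q\in\mathcal P$, and let $\pi_\pm$ be its positive and negative parts. On $Q$ define

$$
g=\pi_++\frac1{n|Q|},\qquad \ell_Q(\pi)=\sum_{Y_i\in Q}\log g(Y_i)-n\int_Q|\pi| .
$$

The penalized criterion is

$$
L(\mathcal P,\pi)=-\sum_{Q\in\mathcal P}\ell_Q(\pi)+\kappa|\mathcal P|,
$$

where $\kappa$ is a sufficiently large constant depending only on $d$ and $r$. Take any measurable $(\hat{\mathcal P},\hat\pi)$ such that

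$$
L(\hat{\mathcal P},\hat\pi)\le L(\mathcal P,\pi)+|\mathcal P|\quad\text{for all }(\mathcal P,\pi).\tag{1}
$$

Section V constructs one. The estimator is $\hat f=\hat g/\int\hat g$.

In contrast with [1], the penalty per cell does not grow with $n$, the depth is unrestricted, and the polynomials may be negative. The last change allows a good fit near a zero of $f$ without raising the polynomial on the whole cell.

## IV. UPPER AND LOWER BOUNDS ON ESTIMATION ERROR

**Theorem 1.** *In Cases 1 and 2, for all $n\ge1$, $R\ge1$ and every density with $|f|_{\alpha,p}\le R$,*

$$
\mathbb E H^2(f,\hat f)\le C\inf_{t>0}\left\{t\int\Phi(f/t)+R^pn^{-sp}t^{-\sigma p}\right\}.\tag{2}
$$

Since $\Phi$ decreases, the infimum in (2) is bounded on $\mathcal F(R,V)$ by

$$
\rho_n(R,V)=\inf_{t>0}\left\{t\int\Phi(u/t)\,dV(u)+R^pn^{-sp}t^{-\sigma p}\right\}.\tag{3}
$$

**Theorem 2.** *In Cases 1 and 2 there is a constant $R_0\ge1$ with the following property. Let $V$ be any profile. If $\sigma>1$, assume also that $\{u\in(0,1/2]:V(u)\ge u^{2\gamma}\}$ is an interval. Then, for all $n\ge1$ and $R\ge R_0$,*

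$$
\inf_{\tilde f}\ \sup_{f\in\mathcal F(R,V)}\mathbb E H^2(f,\tilde f)\asymp\min\{1,\rho_n(R,V)\},
$$

*and $\hat f$ attains this order. The constants do not depend on $n$, $R$ or $V$.*

The lower bound uses only densities bounded by $2$. Hence imposing $f\le C_u$ with $C_u\ge2$ does not change the order of the risk.

Some restriction on the indices is necessary in higher dimensions.

**Proposition 1.** *Let $d=2$, $\alpha=10$, $p=1/4$ and $V(u)=\min\{1,\sqrt{2u}\}$, and fix $R\ge1$. Formula (3), with the weight of Case 2, has order $n^{-10/11}$. The minimax risk over $\mathcal F(R,V)$ is at least $cn^{-9/10}$ for large $n$.*

## V. COMPUTATIONAL COMPLEXITY

The estimator is computed by bottom-up pruning, as in [1].

1. Starting at the root, split every cube containing at least two observations.
2. At each node $Q$, maximize $\ell_Q$ to within an additive error of $1$.
3. Moving upwards, keep the cheaper of the single fit on $Q$ and the best fits of its children.

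**Theorem 3.** *This procedure satisfies (1) almost surely. If $\sigma>0$, $R\ge1$ and $|f|_{\alpha,p}\le R$, the expected number of nodes is $O(n\log(2nR))$. Each local fit takes a number of arithmetic operations and logarithm evaluations that is polynomial in the number of observations in the cell, for fixed $d$ and $r$.*

The local fits are not concave, and the proof uses a grid search. The procedure is therefore slower than the algorithm in [1].

## VI. APPLICATIONS

Throughout this section Case 1 or Case 2 holds and $R\ge R_0$. The first term in (3) increases with $t$ and the second decreases. Thus $\rho_n$ is within a factor of two of their value where they cross. The profiles in Corollaries 1 and 2 satisfy the interval condition.

**Corollary 1.** *Let $0\le C_\ell\le1/2$ and $t_n=(Rn^{-s})^{1/(s+1)}$. Uniformly in $n$, $R$ and $C_\ell$, the minimax risk under $f\ge C_\ell$ has the order of the smaller of $1$ and*

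$$
\begin{cases}
t_n,& C_\ell\le t_n,\\[2pt]
R^pC_\ell^{-\sigma p}\big(\log(eC_\ell/t_n)/n\big)^{sp},& C_\ell>t_n,\ \text{Case 1},\\[2pt]
(R^2/C_\ell)^{1/(2s+1)}n^{-2s/(2s+1)},& C_\ell>t_n,\ \text{Case 2}.
\end{cases}
$$

*Proof.* With $x=C_\ell/t_n$, we have $\rho_n=t_n\inf_\lambda\{\lambda\Phi(x/\lambda)+\lambda^{-\sigma p}\}$. For $x\le1$ the terms cross at $\lambda\asymp1$. For $x>1$ they cross at $\lambda\asymp x/\log^{1/\beta}(ex)$ in Case 1, and at $\lambda\asymp x^{\gamma/(1+\gamma+\sigma p)}$ in Case 2. ∎

**Corollary 2.** *Let $V(u)=\min\{1,(2u)^a\}$ with $a>0$. Up to constants depending also on $a$ and $R$, the minimax risk for $n\ge2$ is*

$$
\begin{cases}
n^{-s(1+a)/(s+1+a/p)},&\text{Case 1, or Case 2 with }a<\gamma,\\[2pt]
n^{-2s/(2s+1)}(\log n)^{(2\sigma-1)/(2s+1)},&\text{Case 2 with }a=\gamma,\\[2pt]
n^{-2s/(2s+1)},&\text{Case 2 with }a>\gamma.
\end{cases}
$$

*Proof.* As $t\to0$, the first term in (3) has order $t^{1+a}$, $t^{1+\gamma}\log(1/t)$ and $t^{1+\gamma}$, respectively. ∎

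**Corollary 3.** *In Case 2, fix $R$ and $V$ as in Theorem 2. The minimax risk is $O(n^{-2\alpha/(2\alpha+1)})$ if and only if $\int u^{-\gamma}dV(u)<\infty$.*

*Proof.* Put $A_t=\int(t+u)^{-\gamma}dV(u)$. At the crossing point $t$, both terms equal $(R^2A_t^{1/\gamma})^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}$. This point tends to zero, and monotone convergence applies. ∎

## VII. CONCLUSIONS AND OPEN PROBLEMS

Under the conditions of Theorem 2, the constant lower bound in [1] is replaced by an integral over the distribution of $f$, and the resulting rate is sharp. The range $d\ge2$, $\sigma>1/2$ is not settled here; Proposition 1 shows that part of it needs a different formula. The endpoints $\sigma=0$ and $p=\infty$, and a nearly linear-time implementation, are also left open.

## APPENDIX

## I. PROOF OF THE RISK BOUND THEOREM

Theorem 1 combines an oracle inequality with an approximation bound. Put

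$$
\mathcal K(\mathcal P,\pi)=n\int\big(f\log(f/g)-f+|\pi|\big)+(\kappa+1)|\mathcal P| .
$$

**Theorem 4.** *For every density $f$, $\ n\,\mathbb EH^2(f,\hat f)\le C\inf_{\mathcal P,\pi}\mathcal K(\mathcal P,\pi)$.*

**Theorem 5.** *Under the assumptions of Theorem 1, for $0<t\le1$,*

$$
\inf_{\mathcal P,\pi}\mathcal K(\mathcal P,\pi)\le C\Big(nt\int\Phi(f/t)+R^pn^{1-sp}t^{-\sigma p}+(1+\log n)^C\Big).
$$

**Proof of Theorem 1.** Since $|\{f\le2\}|\ge1/2$, the first term in (2) is at least $t\Phi(2/t)/2$. For $t>1$ it exceeds a positive constant, and $H^2\le2$ suffices. For $t\le1$, the sum in (2) is at least $n^{-sp}$ in Case 1, and at least $ct^{1+\gamma}+n^{-sp}t^{-\sigma p}$ in Case 2. Both are at least $cn^{-2s/(2s+1)}$, which absorbs the logarithmic term in Theorem 5. ∎

The same calculation gives

$$
\rho_n(R,V)\ge cn^{-2s/(2s+1)}\qquad(R\ge1).\tag{4}
$$

For a cube $Q$, let $D_Q(h)=n\int_Qh^2/(f+|h|)$, with $0/0=0$. The integrand increases with $|h|$. Pointwise comparisons give, for $0\le\varepsilon\le1$,

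$$
D_Q(h+h')\le4D_Q(h)+4D_Q(h'),\qquad D_Q(\varepsilon h)\le\varepsilon D_Q(h),
$$

$$
D_Q(\pi-f)\asymp n\int_Q\big[(\sqrt f-\sqrt{\pi_+})^2+\pi_-\big].\tag{5}
$$

**Lemma 1.** *There are $c_1,C_1>0$, depending only on $d$ and $r$, with the following property. For each $f$ and $Q$ there is a countable nonrandom family of pairs $(\varphi,z)$, where $\varphi$ is a positive function on $Q$ and $z\in\mathbb R$, such that*

$$
\sum_{(\varphi,z)}\exp\Big(n\int_Q\sqrt{f\varphi}-\frac n2\int_Qf-\frac z2\Big)\le C_1.\tag{6}
$$

*Moreover, for every sample and every $\pi\in\Pi$, some pair satisfies*

$$
\ell_Q(\pi)+c_1D_Q(\pi-f)\le\sum_{Y_i\in Q}\log\varphi(Y_i)-z.\tag{7}
$$

**Proof.** Write $D=D_Q$ and $a=1/(n|Q|)$. For $\xi=1,2,4,\dots$, consider the compact shell $\{\pi:\xi\le1+D(\pi-f)\le2\xi\}$, if it is nonempty. Choose $\pi^0,\dots,\pi^k$ in the shell spanning a simplex of maximal volume in its affine hull. By Cramer's rule, the shell lies in

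$$
\Big\{\pi^0+\sum_{i=1}^kx_i(\pi^i-\pi^0):|x_i|\le1\Big\}.
$$

On this set $|\pi-f|\le U:=|\pi^0-f|+\sum_i|\pi^i-\pi^0|$, and $D(U)\le C\xi$.

Divide $[-1,1]^k$ into at most $(3/\varepsilon)^k$ boxes of side at most $\varepsilon\le1$. In each box meeting the shell, fix an element $\bar\pi$ of the shell. Let $\varsigma\in\{\pm1\}$ be its pointwise sign, and put $w=\bar\pi_++a+\varepsilon U$. For $\pi$ in the box, $|\pi-\bar\pi|\le\varepsilon U$ and $0\le w-g\le2\varepsilon U$.

Set $\varphi_\pi=w\exp(g/w-1)\ge g$. Then

$$
\ell_Q(\pi)\le\sum_{Y_i\in Q}\log\varphi_\pi(Y_i)-n\int_Q\varsigma\pi .
$$

The right side is convex in $\pi$, so it is largest at a vertex $v$ of the box. The pairs $(\varphi_v,\ n\int_Q\varsigma v-2c_1\xi)$ therefore satisfy (7).

To check (6), let $h=U^2/(f+U)$. Since $w\ge(f-U)_++\varepsilon U\ge\varepsilon(f+U)/3$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

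$$
0\le\varphi_v-v_+-a\le2\varepsilon^2U^2/w\le6\varepsilon h .
$$

Where $\varsigma v<0$, both $|\bar\pi|$ and $|v|$ are at most $\varepsilon U$, and so $f\le2U$. Hence $|v|-\varsigma v\le6\varepsilon h$ everywhere. The exponent in (6) is therefore

$$
\begin{aligned}
&-\frac n2\int_Q(\sqrt f-\sqrt{\varphi_v})^2+\frac n2\int_Q(\varphi_v-\varsigma v)+c_1\xi\\
&\qquad\le-\frac n4\int_Q\big[(\sqrt f-\sqrt{v_+})^2+v_-\big]+1+9\varepsilon D(U)+c_1\xi .
\end{aligned}
$$

Also $\xi-1\le D(\bar\pi-f)\le4D(v-f)+4\varepsilon D(U)$. By (5), the exponent is at most $C-c\xi$ when $\varepsilon$ and $c_1$ are small constants. Each shell contributes a bounded number of pairs, and (6) follows. ∎

**Proof of Theorem 4.** Let $X$ be the supremum, over all RDPs and all choices of one pair per cell, of

$$
\sum_{Q\in\mathcal P}\Big(\sum_{Y_i\in Q}\log\frac{\varphi_Q}{f}(Y_i)-z_Q\Big)+n-(\kappa-1)|\mathcal P| .
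$$

Coding each tree with one bit per node gives $\sum_{\mathcal P}4^{-|\mathcal P|}\le1$. By independence, $x^n\le e^{n(x-1)}$ and (6),

$$
\mathbb Ee^{X/2}\le\sum_{\mathcal P}\big(C_1e^{-(\kappa-1)/2}\big)^{|\mathcal P|}\le1
$$

for large $\kappa$. Thus $\mathbb EX\le0$. By (7) and (1), for any fixed $(\mathcal P,\pi)$,

$$
c_1\sum_{Q\in\hat{\mathcal P}}D_Q(\hat\pi-f)+|\hat{\mathcal P}|\le X+\sum_i\log f(Y_i)-n+L(\mathcal P,\pi)+|\mathcal P| .
$$

The right side has expectation at most $\mathcal K(\mathcal P,\pi)$. By (5), the left side is at least $cnH^2(f,\hat g)$. Finally,

$$
H(\hat f,\hat g)=\big|1-\|\sqrt{\hat g}\|_2\big|\le H(f,\hat g),
$$

so $H(f,\hat f)\le2H(f,\hat g)$. ∎

## II. APPROXIMATION ERROR BOUNDS

We use three standard facts.

- **(F1)** Let $E(Q)$ be the $L_p(Q)$ distance from $f$ to $\Pi$. Then $\sum E(Q)^p\le C\omega_r(f,2^{-j})_p^p$, where the sum is over dyadic cubes of side $2^{-j}$. This is Whitney's estimate in summed form [14].
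- **(F2)** The members of a fixed semialgebraic family of sets have a bounded number of connected components. Quantifiers may be used in defining the family [15].
- **(F3)** The zero set of a nonzero element of $\Pi$ meets at most $C\eta^{1-d}$ closed cells of a grid of mesh $\eta$ in a unit cube. This follows from the tube volume bound in [16].

Lemmas 2 and 3 are standard in nonlinear approximation (compare [14], [17]). Proofs are included for the forms needed here.

Let $q=1$ in Case 1 and $q=2$ in Case 2. For a dyadic cube $Q$, let $\pi_Q$ be a best $L_q(Q)$ approximation of $f$ from $\Pi$, and put

$$
\epsilon_Q=|Q|^{-1/q}\|f-\pi_Q\|_{L_q(Q)},\qquad b_Q=|Q|^{1-\sigma}\epsilon_Q .
$$

**Lemma 2.** *We have $f\in L_q$ and $\sum_Qb_Q^p\le C|f|_{\alpha,p}^p$. Moreover, with sums over dyadic cubes,*

$$
\|\pi_Q-\pi_{Q'}\|_{L_\infty(Q')}\le C\!\!\sum_{Q'\subseteq A\subseteq Q}\!\!\epsilon_A,\qquad |f-\pi_Q|\le C\sum_{A\subseteq Q}\epsilon_A1_A\ \text{ a.e. on }Q.\tag{8}
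$$

**Proof.** If $p\ge q$, Hölder's inequality gives $b_Q^p\le|Q|^{-sp}E(Q)^p$, and (F1) applies. If $p<q$, telescope the best $L_p$ approximations over successive generations below $Q$. Equivalence of norms on $\Pi$ gives $f\in L_q$ and

$$
b_Q\le C\sum_{k\ge0}2^{-kd(1/q-1+\sigma)}\Big(\sum_{A\subseteq Q,\ |A|=2^{-kd}|Q|}|A|^{-sp}E(A)^p\Big)^{1/p}.
$$

The weights decay geometrically, since $1/q-1+\sigma>0$. Take $p$th powers, at the cost of halving the decay rate, then sum over $Q$ and use (F1).

For a child $A'$ of $A$, equivalence of norms gives $\|\pi_A-\pi_{A'}\|_{L_\infty(A')}\le C\epsilon_A$. Telescoping gives (8), because the piecewise approximations converge to $f$ in $L_q$. ∎

### A. Rescaling

Decrease $t$ by a factor of at most $2^d$ so that $nt=2^{Jd}$ with $J\in\mathbb Z$. Put $F(x)=f(2^{-J}x)/t$ on $Q_0=[0,2^J]^d$. For the rest of Appendix II, the quantities $\pi_Q,\epsilon_Q,b_Q$ refer to $F$, and a cube of *level* $j$ has side $2^j$. Define

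$$
B(Q)=\sum_{A\subseteq Q}b_A^p,\qquad \nu(Q)=\int_Q\Phi(F),\qquad \mu=B+\nu .
$$

Sums of $\mu$ over disjoint cubes are at most $\mu(Q_0)$, and

$$
B(Q_0)\le CR^pn^{1-sp}t^{-\sigma p},\qquad \nu(Q_0)=nt\int\Phi(f/t).\tag{9}
$$

On $Q$ write $\Delta=|F-\pi_Q|$, $G=(\pi_Q)_++1/|Q|$ and

$$
W_Q=\int_Q\Delta\log(1+\Delta/G).
$$

Choosing $\pi_Q$ on a cell contributes $\kappa+1+\int_Q(F\log(F/G)-F+|\pi_Q|)$ to $\mathcal K$. This is at most $C(1+W_Q)$. Indeed,

$$
F\log(F/G)-F+G\le2|F-G|\log(1+|F-G|/G),
$$

while $|F-G|\le\Delta+1/|Q|$ and $(\pi_Q)_-\le1/|Q|+2\Delta\log(1+\Delta/G)$.

We shall mark certain cubes so that

$$
W_Q\le C(1+\mu(Q))\quad\text{for every unmarked }Q,\tag{10}
$$

$$
\#\{\text{marked cubes}\}\le C\mu(Q_0)+C(1+\log n)^C.\tag{11}
$$

Starting from $Q_0$, split a cube whenever it is marked. The resulting RDP has only unmarked cells, and at most $1+2^d\#\{\text{marked cubes}\}$ of them. Theorem 5 thus follows from (9)–(11). Below, $j_0$ is a large constant.

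### B. Marking in Case 1

Let $m=1/(1-\sigma)$. Then $\max(1,p)<m\le2$, $\epsilon_A=b_A|A|^{-1/m}$ and $m/p-1=(m-1)/\beta$.

**Lemma 3.** *Fix $k>\max(1,p)$ and a measurable set $Z$. Suppose every cube in a dyadic family $\mathcal A$ has $b_A\le b$ and $|A\cap Z|\le\eta|A|^{k/m}$. Then*

$$
\int_Z\Big(\sum_{A\in\mathcal A}\epsilon_A1_A\Big)^k\le C_k\,\eta\, b^{k-p}\sum_{A\in\mathcal A}b_A^p .
$$

**Proof.** Let $\mathcal A_l=\{A:2^{-l-1}b<b_A\le2^{-l}b\}$, so that $\#\mathcal A_l\le(2^{l+1}/b)^p\sum b_A^p$. The cubes containing a given point have distinct dyadic sizes. Hence

$$
\int_Z\Big(\sum_{\mathcal A_l}|A|^{-1/m}1_A\Big)^k\le C\sum_{\mathcal A_l}|A|^{-k/m}|A\cap Z|\le C\eta\,\#\mathcal A_l .
$$

Multiply the $L_k$ norms by $2^{-l}b$ and sum over $l\ge0$. The series converges because $k>p$. ∎

Fix $k\in(\max(1,p),m)$ and an integer $K_0$ with $K_0(1-k/m)\ge2+m/p$. For $Q$ of level $j\ge1$, put

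$$
y_j=\tfrac12(j/8)^{1/\beta},\qquad \eta_j=j^{-K_0},\qquad Z_Q=\{x\in\overline Q:\pi_Q(x)<y_j\}.
$$

Mark a cube $Q$ of level $j$ if either of the following holds:

- some $A\subseteq Q$ has $b_A^p>1+|j|$;
- $j>j_0$ and $Z_Q$ contains a closed axis-parallel cube of side $\eta_j$. Call $Q$ *exceptional* in this case.

Each $A$ causes at most $2b_A^p$ marks of the first kind, so there are at most $2B(Q_0)$ of these.

To prove (10), let $Q$ be unmarked. Lemma 3 and (8) give

$$
\int_Q\Delta^m\le C(1+|j|)^{(m-1)/\beta}B(Q).
$$

Also $\Delta\log(1+\Delta/G)\le C\Delta^mG^{1-m}$. If $j\le j_0$, the bound $G\ge2^{-jd}$ gives $W_Q\le CB(Q)$. If $j>j_0$, then $G\ge y_j$ outside $Z_Q$, so that region contributes at most $CB(Q)$.

It remains to integrate over $Z_Q$ when $j>j_0$. Every closed grid cell of side $\eta_j$ in $\overline Q$ that meets $Z_Q$ also meets $\{\pi_Q=y_j\}$. By (F3), $Z_Q$ has measure at most $C\eta_j$ in each cube of level $0$. Thus

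$$
|A\cap Z_Q|\le C\eta_j|A|\quad(|A|\ge1),\qquad |A\cap Z_Q|\le C\eta_j^{1-k/m}|A|^{k/m}\quad(|A|<1).
$$

Split the sum in (8) accordingly, and apply Lemma 3 with exponents $m$ and $k$. This yields

$$
\int_{Z_Q}\min(\Delta^m,\Delta^k)\le Cj^{m/p}\eta_j^{1-k/m}B(Q)\le Cj^{-2}B(Q).
$$

Finally,

$$
\Delta\log(1+\Delta/G)\le C\,1_{\{F<2\}}+Cj^2\min(\Delta^m,\Delta^k).
$$

Indeed, if $\Delta\ge1$, the left side is at most $Cj\Delta^k$. If $\Delta<1$ and $F\ge2$, then $G\ge1$ and it is at most $\Delta^2$. Otherwise it is at most $Cj\Delta\le C(1+j^2\Delta^2)$. Since $|Q\cap\{F<2\}|\le C\nu(Q)$, (10) follows.

### C. Marking in Case 2

Let $F_Q$ be the mean of $F$ on $Q$, which is also the mean of $\pi_Q$. Put $\lambda_j=\frac12-\frac1{4j}$. Mark an interval $Q$ of level $j$ if any of the following holds:

- $b_Q>1$;
- $j\ge0$ and $F_Q\le2^{j/\gamma}$;
- $j>j_0$ and $\inf_Q|\pi_Q|<\lambda_j\sup_Q|\pi_Q|$. Call $Q$ *exceptional* in this case.

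There are at most $B(Q_0)$ marks of the first kind. By Markov's inequality, the number of the second kind is at most

$$
\sum_{j\ge0}2^{1-j}\,|\{F\le2^{1+j/\gamma}\}|\le C\nu(Q_0).
$$

For unmarked $Q$,

$$
W_Q\le\int_Q\Delta^2/G\le|Q|^{2\sigma-1}/\inf_QG.
$$

If $j\le j_0$, use $G\ge1/|Q|$. If $j>j_0$, then $\pi_Q$ is positive and $G\ge F_Q/4\ge|Q|^{2\sigma-1}/4$. This proves (10).

### D. Counting Exceptional Cubes

**Lemma 4.** *In both cases there are constants $\theta\in(0,1/4]$, $j_0$ and $C_2\ge1$ with the following property. Put $\delta=\theta/(2d)$, and let $j_0<i<j\le\lceil(1+\delta)i\rceil$. If $Q$ has level $j$ and $\mu(Q)\le2^{\theta j}$, then $Q$ contains at most $C_2$ exceptional cubes of level $i$. It contains none unless it is itself exceptional.*

**Proof.** For large $j_0$ we have $i\ge3j/4$. Let $Q'\subset Q$ be exceptional of level $i$.

*Case 1.* Take $\theta=p/(4m)$. Then $b_A\le2^{j/4}$ for $A\subseteq Q$, and (8) gives

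$$
\|\pi_Q-\pi_{Q'}\|_{L_\infty(Q')}\le C2^{j/4-i/2}\le C2^{-j/8}\le y_j-y_i
$$

for large $j_0$. Hence $Z_{Q'}\subseteq Z_Q$. Since $\eta_j\le\eta_i$, the set

$$
S=\{x:x+[0,\eta_j]^d\subseteq Z_Q\}
$$

meets $\overline{Q'}$. In particular, $Q$ is exceptional.

By (F2), $S$ has a bounded number of components. We show that each is small. Lemma 3 with $b=B(Q)^{1/p}$ gives $\int_Q\Delta^m\le CB(Q)^{m/p}\le C2^{j/4}$. On $Z_Q$, either $F<2y_j$ or $\Delta>y_j$. Therefore

$$
|Z_Q|\le e^{j/8}\nu(Q)+Cy_j^{-m}2^{j/4}\le C2^{j/2}.
$$

If a component projects onto an interval of length $l$ on a coordinate axis, Fubini's theorem gives $l\eta_j^{d-1}\le|Z_Q|$. So $l\le2^i$ for large $j_0$. Each component thus meets at most $3^d$ closed cubes of level $i$.

*Case 2.* Let $M=\sup_{Q'}|\pi_{Q'}|\ge F_{Q'}$. Jensen's inequality gives $2^i(1+M)^{-\gamma}\le\nu(Q)\le2^{2\theta i}$. Hence

$$
1+M\ge2^{(1-2\theta)(2\sigma-1)i}.
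$$

By (8),

$$
\|\pi_Q-\pi_{Q'}\|_{L_\infty(Q')}\le Ci\,2^{(\sigma-1+2\theta/p+\theta|\sigma-1|)i}\le2^{-\sigma i/2}M,
$$

if $\theta$ is small and $j_0$ is then large. Since $\lambda_j-\lambda_i\ge1/(8i^2)$, it follows that

$$
\inf_{Q'}|\pi_Q|<\lambda_j\sup_{Q'}|\pi_Q| .
$$

Thus $Q$ is exceptional. Moreover, $Q'$ lies within distance $2r2^i$ of a complex root of $\pi_Q$. Otherwise the logarithmic derivative of $\pi_Q$ would have modulus at most $2^{-i-1}$ on $Q'$, and $|\pi_Q|$ would vary there by a factor less than $2$. There are fewer than $r$ roots, so the number of such $Q'$ is bounded. ∎

**Proof of Theorem 5.** Only the exceptional cubes remain to be counted in (11). Let $N_i$ be their number at level $i$, so that $N_J\le1$. For $j_0<i<J$, put $i^+=\min\{J,\lceil(1+\delta)i\rceil\}$.

At most $2^{-\theta i}\mu(Q_0)$ cubes of level $i^+$ violate the bound on $\mu$ in Lemma 4. Each contains at most $2^{d+\theta i/2}$ cubes of level $i$. Consequently,

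$$
N_i\le C_2N_{i^+}+2^{d-\theta i/2}\mu(Q_0).
$$

The iteration reaches $J$ in $O(\log J)$ steps, so

$$
N_i\le CJ^C+2^d\mu(Q_0)\sum_{l\ge0}C_2^l\,2^{-\theta(1+\delta)^li/2}.
$$

The last series is summable over $i\ge1$, and $J\le\log_2n$. This proves (11). ∎

## III. PROOF OF THE LOWER BOUNDS

The following is a version of Assouad's argument [18].

**Lemma 5.** *Let $f_0>0$ and $M\ge2$. Let $0\le\psi_{k,l}\le2f_0$, for $k\le K$ and $l\le M$, have disjoint supports, with $\int\psi_{k,l}$ independent of $l$. Suppose*

$$
c_0\xi\le\int\psi_{k,l}^2/f_0\le\xi\le\frac{\log M}{16n}.
$$

*Suppose also that the common integral of the functions $f_0+\sum_k\psi_{k,\omega_k}$, for $\omega\in\{1,\dots,M\}^K$, lies in $[1/4,1]$. Then the minimax risk over their normalizations $f_\omega$ is at least $cc_0K\xi$.*

**Proof.** Give $\omega$ the uniform prior, and condition on all coordinates except $\omega_k$. The chi-square divergence between any two remaining densities is at most $8\xi$. The sample likelihood ratios relative to the first therefore have second moment at most $e^{8n\xi}\le M^{1/2}$. By Cauchy–Schwarz, any rule identifies $\omega_k$ with probability at most $M^{-1/4}\le2^{-1/4}$.

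On the $k$th group of supports, distinct alternatives have squared Hellinger separation at least $c_0\xi/12$. Decode an estimator by the nearest alternative on each group. Every error then costs at least $c_0\xi/48$. Sum over $k$. ∎

Consider disjointly supported translates and dilates of a fixed smooth compactly supported function, with heights $h_k$ and volume scales $w_k$. Their sum satisfies

$$
\Big|\sum_k\psi_k\Big|_{\alpha,p}^p\le C\sum_kh_k^pw_k^{1-sp}.\tag{12}
$$

Indeed, an $r$th difference at any point involves at most $r+1$ of them, and $\omega_r(\psi_k,x)_p^p\le Ch_k^pw_k\min(1,xw_k^{-1/d})^{rp}$.

**Proof of Theorem 2.** The upper bound follows from Theorem 1. For the lower bound, let $t$ be the crossing point in (3), and write

$$
N=nt\int\Phi(u/t)\,dV(u)=R^pn^{1-sp}t^{-\sigma p}\asymp n\rho_n .
$$

The minimax risk is nonincreasing in $n$. We may assume that $n$ exceeds a large constant, since this changes $\rho_n$ by a bounded factor. If $t>1/2$, double $n$ until $t\le1/2$. Each doubling changes $t$ by a bounded factor, so at that point $t\ge c$ and $N/n\ge c$.

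It therefore suffices to prove the bound $cN/n$ for large $n$ and $t\le1/2$. By (4), $N\ge cn^{1/(2s+1)}$, and $t\ge N/n\ge1/n$.

Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,1/4]^d$ and to $0$ on $[0,\infty)^d\setminus[0,1/2]^d$. For $d=1$, take it nonincreasing on $[0,\infty)$. Let $\varepsilon$ be a small constant.

The unnormalized functions below are at most $1$, and equal $1$ outside $[0,1/2]^d$. Thus $f_0\le f_\omega\le2$, and the profile constraint need only be checked for $f_0$.

*Case 1.* With $x_k=\min\{(k+1)^{1/\beta},1/(2t)\}$,

$$
\frac N{nt}\le\sum_{k\ge0}e^{-k}V(x_kt).
$$

Hence some $y\in[1,1/(2t)]$ satisfies

$$
v:=V(yt)\ge c\,\frac N{nt}\,e^{y^\beta/2}.\tag{13}
$$

Put $u=yt$ and $f_0=1-(1-u)\chi(x/v^{1/d})$. This function obeys the profile constraint, and its seminorm is at most $Cv^{1-\sigma}\le C$. Choose

$$
K=\lfloor N/y^\beta\rfloor,\qquad M=\lceil e^{y^\beta/2}\rceil,\qquad w=\varepsilon y^\beta/(nu).
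$$

Since $v\le1$, (13) gives $y^\beta\le C\log n$, so $K\asymp N/y^\beta$. For small $\varepsilon$, (13) also allows $KM$ disjoint cubes of volume $w$ in $[0,v^{1/d}/4]^d$, where $f_0=u$. Put a bump of height $u$ in each.

For each $\omega$, the right side of (12) is $CKu^pw^{1-sp}\le C\varepsilon^{1-sp}R^p$. As $sp<1$, we have $f_\omega\in\mathcal F(R,V)$ for small $\varepsilon$ and large $R_0$. Lemma 5 with $\xi=uw$ gives the bound $cKuw\ge cN/n$.

*Case 2.* Put $u_k=2^{-k}$ and $v_k=V(u_k)$, and let $k_*$ be the last index with $u_{k_*}\ge t$. Then

$$
\frac N{nt}\le C\sum_{k=1}^{k_*}v_k(t/u_k)^\gamma.\tag{14}
$$

If $\sigma\le1$, discard the final indices with $v_k=0$. If $\sigma>1$, discard those with $v_k<u_k^{2\gamma}$. They form a final segment, by the interval condition, and contribute at most $Ct^\gamma$. Since $v_1=1$, (14) remains true with the reduced $k_*$.

Define

$$
f_0(x)=1-\sum_{k=1}^{k_*}u_k\chi(x/v_k).
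$$

The $k$th summand has seminorm at most $Cu_kv_k^{1-\sigma}$. This is at most $Cu_k$ if $\sigma\le1$, and at most $Cu_k^\gamma$ otherwise. Hence $|f_0|_{\alpha,p}\le C$. The function $f_0$ is nondecreasing and at least $u_{k_*}$, and $f_0(x)\ge u_{k-1}$ for $x\ge v_k$. It therefore obeys the profile constraint.

Let $I_k$ be the interval $\{u_{k+1}<f_0\le u_k\}$. Since $f_0\le u_k$ on $[0,v_k/4]$, we have $\sum_{l\ge k}|I_l|\ge v_k/4$. In $I_k$ use bumps of width and height

$$
w_k=(u_k/t)^\gamma/(nt),\qquad h_k=\varepsilon t(u_k/t)^{\gamma(\sigma-1)}\le\varepsilon u_k .
$$

By (14), the number of available disjoint pairs is at least

$$
\sum_k\frac{|I_k|}{2w_k}-k_*\ge cN-C\log n.
$$

Use $K\asymp N$ pairs, with $K\le N$ and $M=2$. Each bump satisfies

$$
h_k^pw_k^{1-sp}=\varepsilon^pR^p/N,\qquad h_k^2w_k/u_k=\varepsilon^2/n.
$$

Thus $f_\omega\in\mathcal F(R,V)$ by (12), for small $\varepsilon$ and large $R_0$. Lemma 5 with $\xi=2\varepsilon^2/n$ gives the bound $cN/n$. ∎

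**Proof of Proposition 1.** Here $s=5$, $\sigma=2$ and $\gamma=1/3<1/2$. The calculation in Corollary 2 shows that (3) has order $n^{-10/11}$.

Put $h=n^{-1/10}$ and $f_0=x_1^2+h^6$, which has seminorm zero. Place $K\asymp1/h$ disjoint pairs of identical bumps, of height $\varepsilon h^6$ and side of order $h$, centred on the edge $x_1=0$ and restricted to the square. Take them constant near their centres.

The right side of (12) is at most $C\varepsilon^{1/4}h^{-1}h^{3/2}h^{-1/2}=C\varepsilon^{1/4}$. The common integral tends to $1/3$. Hence, for large $n$ and small $\varepsilon$, we have $f_\omega\ge x_1^2$ and $f_\omega\in\mathcal F(R,V)$. Each bump satisfies

$$
\int\psi^2/f_0\asymp\varepsilon^2h^{13}\int_0^h\frac{dx}{x^2+h^6}\asymp\varepsilon^2/n .
$$

Lemma 5 gives the lower bound $cK/n\asymp n^{-9/10}$. ∎

## IV. PROOF OF THE COMPUTATIONAL COMPLEXITY THEOREM

**Proof of Theorem 3.** Suppose $Q$ contains $N$ observations. Map $Q$ to the unit cube, write $\tilde Y_i$ for their images, and let $\tilde\pi$ be the image of $n|Q|\pi$. Then

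$$
\ell_Q(\pi)=-N\log(n|Q|)+T(\tilde\pi),\qquad T(\tilde\pi)=\sum_i\log\big(1+\tilde\pi_+(\tilde Y_i)\big)-\int|\tilde\pi| .
$$

We have $T(0)=0$ and $T(\tilde\pi)\le N\log(1+\|\tilde\pi\|_\infty)-c\|\tilde\pi\|_\infty$. A maximizer therefore has norm at most $C(N+1)^2$. Since $T$ is $(N+1)$-Lipschitz in this norm, a coefficient grid of polynomial size finds the maximum to within $1$. Riemann sums of polynomial size evaluate the integrals accurately enough.

If $N=0$, splitting gains nothing. If $N=1$, then $0\le\max T\le C$. A subtree placing the observation at depth $k\ge1$ then gains at most $kd\log2+C$ and adds at least $k$ cells, so it is unprofitable for large $\kappa$. Every RDP can thus be pruned to the tree of Step 1 without increasing $\inf_\pi L+|\mathcal P|$. Step 3 then gives (1).

In the original coordinates, Lemma 2 holds with $q=1$ for every $\sigma>0$, by the same proof. It gives

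$$
\int_Qf\le C|Q|\Big(1+R\sum_{A\supseteq Q}|A|^{\sigma-1}\Big)\le CR|Q|^{\min(\sigma,1/2)}.
$$

The expected number of cubes at depth $j$ with at least two observations is therefore at most $\min\{n,\,Cn^2R\,2^{-jd\min(\sigma,1/2)}\}$. Summing over $j$ gives $O(n\log(2nR))$. ∎
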